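\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}{\bar m}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\title{A square-root law for learning latent variable decoders\\ with Gaussian perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayes theory shows that about $\alpha^2$ samples suffice to match the best Gibbs decoder whose parameter has norm $\alpha$, measured in units of the Gaussian perturbation. Earlier work has made the resulting objectives faster to evaluate, but the cost of optimizing them has remained unknown. We determine the cost of matching the best Gibbs decoder. For every decoder that reads $m$ linear scores, with any latent space, any bounded distortion and any data distribution, a convex loss over random structured outputs does so in time $\exp(O(\alpha\sqrt m))$ at constant accuracy. Random search takes $\exp(O(\alpha^2))$. More generally, $\alpha^2e^{O(t)}$ samples allow time $\exp(O(\alpha^2m/t))$ for $m\le t\le\alpha\sqrt m$. For statistical query algorithms this entire curve is optimal up to constants in the exponents, already for noiseless binary labels produced by a latent variable model, and no perturbation of the same variance does better than the Gaussian. If learning with errors is exponentially hard, the exponent $\alpha\sqrt m$ is optimal for all algorithms up to logarithmic factors.
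\end{abstract}

\section{Introduction}

Many structured predictors choose their output together with an unobserved explanation, such as an alignment, a parse or a pose. Hidden conditional random fields \cite{quattoni} and latent structural SVMs \cite{yu} are the standard examples. Their objectives are non-convex and are optimized by local methods. Convex relaxations have been proposed, along with a warning that the most direct ones are trivial \cite{guo}.

The statistical side of the problem is well understood through Gaussian perturbations. McAllester \cite{mca} bounded the distortion of the \emph{Gibbs decoder}, which adds Gaussian noise to the parameter before decoding, and McAllester and Keshet \cite{keshet} treated latent variables. Honorio and Jaakkola \cite{hj} and Bello and Honorio \cite{bh} replaced the maximization over all structures by one over random structures, in order to evaluate the objective quickly. The latter work, which is our starting point, suggests that latent variables require a non-convex formulation. It also asks about exponentially large latent spaces, other perturbations, and approximate inference at test time. Underneath these questions lies a more basic one: how much computation does it take to predict as well as the best Gibbs decoder?

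Let $\alpha$ bound the norm of the parameter in units of the noise. The only general answer that we know of is random search, in time $\exp(O(\alpha^2))$. Better bounds are known for a single score. Shalev-Shwartz, Shamir and Sridharan \cite{sss} learn a halfspace with a sigmoid transfer function in time $\exp(\tilde O(\alpha))$ using a kernel; see also \cite{birnbaum}, the lower bounds for such methods in \cite{dls}, and the observation in \cite{sst} that this trades samples for time. Chandrasekaran et al.\ \cite{ckkms} compete with classifiers whose \emph{input} is perturbed and which depend on one fixed low-dimensional subspace. They approximate a Gaussian density ratio by polynomials whose degree is quadratic in the radius, and \cite{dk} gives lower bounds in that model. Noiseless functions of a fixed collection of halfspaces are studied in \cite{aps,pv}. A structured decoder is different, because the scores that it reads, and the way it combines them, change with the input and may be chosen adaptively.

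\paragraph{Contributions.}
We show that the complexity is governed by $\alpha$ and by the number $m$ of scores that the decoder reads on one input. First, we give a convex formulation that matches the best Gibbs decoder in time $\exp(O(\alpha\sqrt m))$. It assumes nothing about the data, has no separate dependence on the size of the output and latent spaces, and treats exact and approximate inference alike. The idea is to perturb the parameter much more than the Gibbs decoder does, which makes the search cheap, and then to remove the excess noise from the $m$ scores that are actually read. Varying the amount of noise gives the trade-off
\[
\log(\text{samples}/\alpha^2)\cdot\log(\text{time})\approx\alpha^2m .
\]
Second, we prove that this trade-off is optimal for statistical query algorithms, including its dependence on the accuracy. The hard instances at constant accuracy have noiseless binary labels, and they satisfy a promise under which a perceptron would succeed if there were no latent variables. Finally, we obtain a nearly matching time lower bound for all algorithms from the learning with errors problem.

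\section{Background}
\label{sec:background}

Our notation follows \cite{bh}. Training pairs $(x,y)$ are drawn independently from an unknown distribution $D$ on $\X\times\Y$. An input $x$ has finite sets $\Y_x$ and $\H_x$ of outputs and latent values. Given features $\Phi(x,y,h)\in\R^k$, the \emph{exact decoder} is
\begin{equation}\label{eq:decoder}
f_w(x)=\argmax_{(y,h)\in\Y_x\times\H_x}\Phi(x,y,h)\cdot w ,
\end{equation}
with a fixed rule for ties. We also write $f_w$ for other decoders, such as approximations to eq.~\eqref{eq:decoder}. Predicting $o=(\hat y,\hat h)$ when the truth is $y$ incurs a distortion $d(y,o)\in[0,1]$. For a possibly randomized predictor $F$, let $L(F,D)=\E\, d(y,F(x))$. With $Q(w)=\N(w,I_k)$, the Gibbs decoder distortion is
\[
L(Q(w),D)=\E_{w'\sim Q(w)}L(f_{w'},D).
\]
The scale factor of \cite{bh} is absorbed into $w$. Given $\alpha\ge1$ and $\eps\in(0,1/2]$, the \emph{learning problem} is to produce, for every $D$, a predictor $F$ with
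\begin{equation}\label{eq:goal}
\E\,L(F,D)\le\inf_{\norm{w}\le\alpha}L(Q(w),D)+\eps ,
\end{equation}
where the expectation is over training. The predictor need not be of the form $f_w$. Unmarked norms are Euclidean and logarithms are natural. In upper bounds, real arithmetic, elementary functions, Gaussian sampling and evaluations of $d$ have unit cost.

\paragraph{Random search.}
Fix $w$ with $\norm w\le\alpha$. By Markov's inequality, the parameters $c$ with $L(f_c,D)\le L(Q(w),D)+\eps/3$ have mass at least $\eps/4$ under $Q(w)$. By Cauchy--Schwarz, they have mass at least $e^{-\alpha^2}\eps^2/16$ under $Q(0)$. One can therefore draw $e^{\alpha^2}\mathrm{poly}(1/\eps)$ parameters from $Q(0)$ and keep the best on $O((\alpha^2+\log(1/\eps))/\eps^2)$ samples. This standard argument is our baseline.

\paragraph{Statistical queries.}
A statistical query \cite{kearns} is a function $\psi:\X\times\Y\to[-1,1]$. An oracle of tolerance $\tau$ may answer it with any number within $\tau$ of $\E_D\psi$. The number of queries stands for running time, and $1/\tau^2$ stands for sample size. No limit is placed on other computation, so inference is free in this model.

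\section{A convex loss over random structured outputs and latent variables}
\label{sec:upper}

Our only assumption concerns the way the decoder uses its parameter.

\begin{assumption}[Few scores]\label{asm:scores}
The decoder is a known, measurable, possibly randomized procedure that accesses $w$ through at most $m$ requests. A request is a vector $a\in\R^k$, and its answer is $a\cdot w$. It may depend on $x$, on the random seed, and on earlier answers.
\end{assumption}

Section~\ref{sec:examples} gives examples. We may take $1\le m\le k$ and suppose that there are exactly $m$ orthonormal requests: apply Gram--Schmidt as the requests arrive, skip those whose answer is already determined, and pad at the end. Fix $x$ and the seed. A run is then described by its \emph{transcript} $v\in\R^m$, the list of answers. The transcript determines the output $o(v)$ and the $m\times k$ matrix $U_v$ of requests. Row $i$ of $U_v$ depends only on $v_1,\dots,v_{i-1}$. Throughout, we put
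\[
\mb=m+\log(1/\eps).
\]

\paragraph{A larger perturbation.}
Let $\varphi_s$ be the density of $\N(0,s^2I_m)$, and choose a noise level $s\ge1$. Roughly $e^{\alpha^2/s^2}$ draws from $\N(0,s^2I_k)$ can be reweighted to imitate $\N(w,s^2I_k)$. This distribution is too noisy to decode with, but the noise only has to be removed in $m$ dimensions. Set
\begin{equation}\label{eq:parameters}
\begin{gathered}
\eta=\eps/8,\qquad J=\lceil s^2(m+2\log(2/\eta))\rceil,\qquad B=36^J,\\
M=\lceil4^mB^2e^{\alpha^2/s^2}/\eta^2\rceil,\qquad N=M^2,\qquad n=\lceil8B^2(\log M)/\eta^2\rceil .
\end{gathered}
\end{equation}
Lemma~\ref{lem:kernel} constructs a polynomial $P$ for which the signed kernel $K=P\varphi_s$ satisfies
\begin{equation}\label{eq:kernel}
\int P^2\varphi_s\le B^2,\qquad\norm{K*\varphi_s-\varphi_1}_1\le\eta .
\end{equation}
Before training, draw centers $c_1,\dots,c_M$ independently from $\N(0,s^2I_k)$. The object that we learn is a probability vector $\pi$ on these centers. It defines the following predictor, where $b^+=\max(b,0)$.

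\begin{algorithm}[h]
\caption{The predictor $F_\pi$ on input $x$}
\label{alg:predict}
\begin{algorithmic}[1]
\STATE Draw one seed for the decoder.
\STATE For $i=1,\dots,N$, pick a uniformly random center, add $\N(0,s^2I_k)$ noise, and run the decoder with this parameter. Record $v_i$, $U_{v_i}$ and $o_i=o(v_i)$.
\STATE With $R(v)=\frac1M\sum_l\varphi_s(v-U_vc_l)$, set
\[
a_{il}=\frac{K(v_i-U_{v_i}c_l)}{N\,R(v_i)},\qquad b_i=\sum_{l}a_{il}\pi_l .
\]
\STATE Return $o_i$ with probability proportional to $b_i^+$, or $o_1$ if no $b_i$ is positive.
\end{algorithmic}
\end{algorithm}

The random structures $o_i$ and the numbers $a_{il}$ do not depend on $\pi$. Hence the loss
\begin{equation}\label{eq:loss}
\ell(\pi)=\sum_id(y,o_i)\,b_i^++\Big(1-\sum_ib_i\Big)^+
\end{equation}
is convex in $\pi$, with subgradient
\begin{equation}\label{eq:gradient}
\nabla_l=\sum_ia_{il}\Big(d(y,o_i)\Ind{b_i>0}-\Ind{\textstyle\sum_{i'}b_{i'}<1}\Big).
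\end{equation}
Training is one pass of exponentiated gradient descent. Start from the uniform vector. On each of the $n$ samples, draw fresh random structures, multiply $\pi_l$ by $e^{-\beta\nabla_l}$ with $\beta=\sqrt{(\log M)/(2nB^2)}$, and normalize. Return $F_{\bar\pi}$, where $\bar\pi$ is the average of the vectors at which subgradients were taken.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm:scores}, for every $s\ge1$, the procedure above satisfies eq.~\eqref{eq:goal}. It uses
\[
n\le\alpha^2e^{O(s^2\mb)}\ \text{ samples}\qquad\text{and}\qquad T=\exp\big(O(\alpha^2/s^2+s^2\mb)\big)\ \text{ runs of the decoder},
\]
together with $O(kT)$ other operations. The samples can be replaced by $T$ statistical queries of tolerance $e^{-O(s^2\mb)}$. All hidden constants are universal. In particular, if $\mb\le\alpha^2$, the choice $s^2=\alpha/\sqrt{\mb}$ gives
\[
T=\exp\big(O(\alpha\sqrt{\mb})\big).
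\]
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. This one combines three known tools: deconvolution kernels \cite{stefanski}, importance weighting of random features \cite{rahimi}, and mirror descent \cite{beck}. The point is that one kernel in dimension $m$ removes the noise from every decoder, even an adaptive one, at a cost that depends on neither $k$ nor $\alpha$.

\begin{remark}
Remark~1 of \cite{bh} suggests that making a latent variable objective convex loosens it. Eq.~\eqref{eq:loss} is a convex upper bound on the distortion of $F_\pi$, and its optimal value is, in expectation over the centers, at most $\eps$ above the best Gibbs decoder distortion. So convexity can be paid for in the number of variables instead of in accuracy. The next section shows that non-convex methods face the same worst-case cost.
\end{remark}

\section{Lower bounds for decoders with latent variables}
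\label{sec:lower}

We now show that the trade-off in Theorem~\ref{thm:upper} cannot be improved. In this section $\Y=\{0,1\}$ and $d(y,(\hat y,\hat h))=\Ind{y\ne\hat y}$. Call $D$ \emph{$\alpha$-separable} if, for some $w$ with $\norm w\le\alpha$, the Gibbs decoder errs with probability at most $0.01$ on \emph{every} pair in the support of $D$. The label is then a function of the input.

\begin{theorem}\label{thm:sq}
There is a universal constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] Let $m\ge2$ and $m\le t\le c\alpha\sqrt m$. There are an exact decoder satisfying Assumption~\ref{asm:scores} and a family of $\alpha$-separable distributions with this property: every learner that makes at most $\exp(c\alpha^2m/t)$ queries of tolerance $e^{-t}$ has expected distortion at least $0.49$, for some member of the family and some valid oracle. The family remains $\alpha$-separable if the Gaussian perturbation is replaced by any random vector $z$ with $\E zz^\top\preceq I$.
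\item[(ii)] Let $\eps\le0.01$ and $\log(1/\eps)\le t\le c\alpha\sqrt{\log(1/\eps)}$. There is a decoder with $m=1$ for which eq.~\eqref{eq:goal} cannot be guaranteed with $\exp(c\alpha^2\log(1/\eps)/t)$ queries of tolerance $e^{-t}$.
\end{enumerate}
\end{theorem}

In part (i), the latent variable lists $m-1$ partial sums of secret bits. The perturbed decoder recovers most of these sums, and an error-correcting code repairs the rest. The learner does not see them, and faces only parities of many secret bits. We bound its progress by the average correlation method of \cite{fgrvx}; the instances are relatives of the planted constraint problems of \cite{fpv}.

\begin{corollary}\label{cor:law}
There are universal constants $C,c'>0$ such that the following holds for $\eps\le0.01$ and $C\mb\le t\le c'\alpha\sqrt{\mb}$. In the worst case over decoders satisfying Assumption~\ref{asm:scores}, the number of queries of tolerance $e^{-t}$ needed for eq.~\eqref{eq:goal} is
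\[
\exp\big(\Theta(\alpha^2\mb/t)\big).
\]
For $\alpha\ge C$ and any $\mb$, the best possible bound on both the number of queries and the inverse tolerance is $\exp(\Theta(\alpha\min\{\alpha,\sqrt{\mb}\}))$, up to a factor polynomial in $1/\eps$.
\end{corollary}

\begin{remark}
The generalization bounds of \cite{bh} are logarithmic in an upper bound $r$ on $|\Y_x\times\H_x|$. At $t=m$, the instances of Theorem~\ref{thm:sq}(i) have $r=e^{O(m)}$. Thus even a tolerance as small as $r^{-\Omega(1)}$ does not bring the number of queries below $e^{\Omega(\alpha^2)}$, the cost of random search. The last sentence of part (i) shows that, at constant accuracy, no perturbation with second moment at most $I$ has a better worst-case trade-off than the Gaussian.
\end{remark}

\paragraph{Unrestricted algorithms.}
Parities can be learned by Gaussian elimination, which is not a statistical query algorithm. To cover all algorithms we use learning with errors (LWE) \cite{regev}. In dimension $\nu$, fix a modulus $4\le q\le\nu^{O(1)}$ and an error distribution on the integers of absolute value less than $q/8$. The task is to distinguish samples $(a,a\cdot\theta+e)$ from uniform samples in $\Z_q^\nu\times\Z_q$. Here the secret $\theta$ and each $a$ are uniform, and each $e$ is a fresh error. For standard parameters the best known algorithms take time $2^{\Theta(\nu)}$, and \emph{exponential hardness} is the assumption that time $2^{\Omega(\nu)}$ is necessary for constant advantage.

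\begin{theorem}\label{thm:lwe}
Let $C$ be a sufficiently large constant, $\alpha\ge C$, and $C\log\alpha\le m\le\alpha^2/(C\log\alpha)$. There is an exact decoder that satisfies Assumption~\ref{asm:scores}, runs in time $\mathrm{poly}(\alpha)$, and has the following property. Suppose a learner trains and predicts in time $T$ and has expected distortion at most $0.4$ on all $\alpha$-separable distributions. Then LWE in dimension $\nu=\Theta(\alpha\sqrt m/\log^{5/2}\alpha)$ can be distinguished with advantage $0.1$ in time $T\cdot\mathrm{poly}(\alpha)$. Under exponential hardness, therefore,
\[
T\ge\exp\big(\Omega(\alpha\sqrt m/\log^{5/2}\alpha)\big).
\]
\end{theorem}

As in \cite{klivans}, the label is a decrypted bit. What is particular here is that the latent variable splits the decryption into about $m$ short sums, each of which survives the perturbation.

\section{Examples}
\label{sec:examples}

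\paragraph{Examples for Assumption~\ref{asm:scores}.}
For exact inference, $m$ can be exponentially smaller than the number of structures.

\begin{claim}[Exact inference]\label{clm:exact}
Eq.~\eqref{eq:decoder} satisfies Assumption~\ref{asm:scores} if, for each $x$, the vectors $\Phi(x,y,h)$ span a space of dimension at most $m$. If $\Phi$ is a sum over the factors of a graph on $(y,h)$, one may take $m$ to be the total number of local configurations of the factors.
\end{claim}

For a chain with a bounded number of output and latent states per position, $m$ is of the order of the length of the chain, however many features each factor uses.

\begin{claim}[Approximate inference and networks]\label{clm:adaptive}
Assumption~\ref{asm:scores} holds for any search procedure that uses $w$ only to evaluate $m$ linear scores of complete or partial structures. It also holds for a neural network with weights $w$ whose forward pass computes $m$ pre-activations, for any depth and any activation functions.
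\end{claim}

The first statement covers beam search and the randomized greedy inference of \cite{bh} with a budget of $m$ evaluations. The benchmark in eq.~\eqref{eq:goal} is then the best parameter \emph{for that procedure}, search errors included. The second statement covers stochastic networks, as in \cite{dziugaite}, when prior and posterior are Gaussians with the same covariance. The divergence between the two is $\alpha^2/2$, so for $m\le\alpha^2$ the exponent in Theorem~\ref{thm:upper} is, at constant accuracy, of the order of the geometric mean of this divergence and the number of units.

\paragraph{Examples for the benchmark.}
The next claim, a restatement of Lemma~1 in \cite{bh}, lets Theorem~\ref{thm:upper} compete with the slack re-scaling objective
\[
L_{\rm slack}(w)=\E\max_{(\hat y,\hat h)}d(y,(\hat y,\hat h))\;\Ind{\max_h\Phi(x,y,h)\cdot w-\Phi(x,\hat y,\hat h)\cdot w\le1}.
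\]

\begin{claim}[Slack re-scaling]\label{clm:slack}
If $\norm{\Phi}\le\gamma$ and $|\Y_x\times\H_x|\le r$, then the exact decoder satisfies $L(Q(\lambda w),D)\le L_{\rm slack}(w)+\eps$ for $\lambda=\gamma\sqrt{8\log(r/\eps)}$.
\end{claim}

The last claim shows that the hardness of separable data in Section~\ref{sec:lower} is due to the latent variables.

\begin{claim}[No latent variables]\label{clm:perceptron}
Suppose that $|\H_x|=1$ and that distinct outputs have distinct features. On $\alpha$-separable data for the exact decoder, with any number of outputs, the structured perceptron \cite{collins} with normalized updates makes at most $\alpha^2/4$ mistakes.
\end{claim}

\paragraph{Future directions.}
Three questions remain open here. Our bounds are tight in $\alpha$, $m$ and $\eps$, but they do not determine the complexity in terms of the number $r$ of structures alone: the hard instances have $r$ exponential in $m$, whereas $m$ can be as large as $r$. The lower bound for the whole trade-off is proved only for statistical queries, since Theorem~\ref{thm:lwe} concerns its fastest point. Lastly, one prediction of $F_\pi$ has cost with the same order of exponent as training, and it would be useful to reduce this.

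\clearpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Detailed Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

The proof rests on three lemmas. The first shows that adaptivity does not affect integrals over transcripts.

\begin{lemma}\label{lem:transcript}
Fix $x$, the seed and $c\in\R^k$. For every nonnegative or integrable $F:\R^m\to\R$,
\[
\int F(v-U_vc)\,dv=\int F(v)\,dv .
\]
For any $s>0$, the transcript of a run with parameter $w'\sim\N(c,s^2I_k)$ has density $\varphi_s(v-U_vc)$.
\end{lemma}

\begin{proof}
Coordinate $i$ of $v-U_vc$ is $v_i$ minus a function of $v_1,\dots,v_{i-1}$. Integrating in the order $v_m,\dots,v_1$ and translating each variable gives the identity.

For the density, we use induction on $i$. Given the first $i-1$ answers, the component of $w'-c$ orthogonal to the first $i-1$ requests is a centered isotropic Gaussian of variance $s^2$ in that orthogonal complement. The next request $u_i$ is a fixed unit vector in the complement. Its answer is thus $\N(u_i\cdot c,s^2)$ and is independent of the remaining component. Multiplying the conditional densities proves the statement.
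\end{proof}

\begin{lemma}\label{lem:kernel}
With the parameters of eq.~\eqref{eq:parameters}, there is a polynomial $P$ of degree at most $4J$ satisfying eq.~\eqref{eq:kernel}. It can be constructed and evaluated with $e^{O(J)}$ operations.
\end{lemma}

\begin{proof}
Norms of functions of $\xi$ refer to $\xi\sim\N(0,I_m)$. Let $H_a=\mathrm{He}_a/\sqrt{a!}$, for multi-indices $a$, be the orthonormal Hermite polynomials, and write $\hat g(a)=\E\,g(\xi)H_a(\xi)$. Put $S=2s^2$, $\vartheta=(S-1)/(S+1)$ and
\[
g(\xi)=S^{m/4}\exp\big(-(S-1)\norm\xi^2/4\big).
\]
Then $g(v/\sqrt S)^2\varphi_{\sqrt S}(v)=\varphi_1(v)$, and so $\norm g_2=1$.

For $m=1$, a Gaussian integral gives $\E\,g(\xi)e^{u\xi-u^2/2}=(1-\vartheta^2)^{1/4}e^{-\vartheta u^2/2}$. Comparing powers of $u$ shows that the odd coefficients vanish and
\[
\hat g(2i)=(1-\vartheta^2)^{1/4}\binom{2i}{i}^{1/2}(-\vartheta/2)^i .
\]
For general $m$ the coefficients are products of these. Since $\sum_i\binom{2i}i(\vartheta/4)^i=(1-\vartheta)^{-1/2}$, we get
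\[
\sum_a\hat g(a)^2\vartheta^{-|a|/2}=(1+\vartheta)^{m/2}\le e^m .
\]
Let $g_0$ be the part of $g$ of degree at most $2J$. As $\vartheta\le e^{-2/S}=e^{-1/s^2}$,
\[
\norm{g-g_0}_2^2\le e^m\vartheta^J\le\eta^2/4 .
\]
Set $G=g_0^2$. Then $\norm{G-g^2}_1\le\norm{g-g_0}_2\norm{g+g_0}_2\le\eta$. Gaussian hypercontractivity \cite{odonnell} states that a polynomial $f$ of degree at most $j$ has $\norm f_4\le3^{j/2}\norm f_2$. Hence $\norm G_2=\norm{g_0}_4^2\le9^J$. Define
\[
P(v)=\sum_{|a|\le4J}2^{|a|/2}\,\hat G(a)\,H_a(v/s).
\]
By orthonormality, $\int P^2\varphi_s\le16^J\norm G_2^2\le B^2$.

We have $H_a(v/s)\varphi_s(v)=(-s)^{|a|}\partial^a\varphi_s(v)/\sqrt{a!}$ and $\varphi_s*\varphi_s=\varphi_{\sqrt S}$. Therefore
\[
\big(H_a(\cdot/s)\varphi_s\big)*\varphi_s=2^{-|a|/2}H_a(\cdot/\sqrt S)\,\varphi_{\sqrt S}.
\]
It follows that $K*\varphi_s=G(\cdot/\sqrt S)\varphi_{\sqrt S}$, whose $L^1(\R^m)$ distance from $\varphi_1$ is $\norm{G-g^2}_1\le\eta$. Finally, the coefficients of $g_0$ are explicit, and all computations take place in a space of dimension $\binom{m+4J}{m}\le2^{5J}$.
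\end{proof}

Write $\rho=K*\varphi_s$. Eq.~\eqref{eq:kernel} implies $\norm K_1\le B$ and $\int K=\int\rho\ge1-\eta$. For fixed $x$ and seed, and any $\pi\in\R^M$, define the signed density
\[
p_\pi(v)=\sum_l\pi_lK(v-U_vc_l).
\]
By Lemma~\ref{lem:transcript}, the transcript of the Gibbs decoder at $w$ has density $p^w(v)=\varphi_1(v-U_vw)$.

\begin{lemma}\label{lem:comparator}
Let $\norm w\le\alpha$. There is a probability vector $\pi^*$, depending only on $w$ and the centers, such that $\E_{c_1,\dots,c_M}\norm{p_{\pi^*}-p^w}_1\le3\eta$ for every $x$ and every seed.
\end{lemma}

\begin{proof}
Let $W(c)=\exp(w\cdot c/s^2-\norm w^2/(2s^2))$, the density of $\N(w,s^2I_k)$ with respect to $\N(0,s^2I_k)$. Note that $W^2$ is $e^{\norm w^2/s^2}$ times the corresponding density of $\N(2w,s^2I_k)$. Put $\tilde\pi_l=W(c_l)/M$, $Z=\sum_l\tilde\pi_l$ and $\pi^*=\tilde\pi/Z$. By Lemma~\ref{lem:transcript},
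\begin{equation}\label{eq:normalize}
\E\norm{p_{\pi^*}-p_{\tilde\pi}}_1\le B\,\E|Z-1|\le B\sqrt{e^{\alpha^2/s^2}/M}\le\eta .
\end{equation}

Now fix $v$. The matrix $U_v$ is fixed and has orthonormal rows, and $p_{\tilde\pi}(v)$ is an average of $M$ independent terms. Thus
\[
\E\,p_{\tilde\pi}(v)=\rho(v-U_vw),\qquad\mathrm{Var}\,p_{\tilde\pi}(v)\le\frac{e^{\alpha^2/s^2}}M\,(K^2*\varphi_s)(v-2U_vw).
\]
We need the integral of the standard deviation. Since $\norm{u+u'}^2\le2\norm u^2+2\norm{u'}^2$, we have $\varphi_s(u)/\varphi_{2s}(u+u')\le2^me^{\norm{u'}^2/(4s^2)}$. By Cauchy--Schwarz,
\[
\Big(\int\sqrt{K^2*\varphi_s}\Big)^2\le\iint\frac{P(u)^2\varphi_s(u)^2\varphi_s(u')}{\varphi_{2s}(u+u')}\,du\,du'\le2^m\cdot2^{m/2}B^2\le4^mB^2 .
\]
Applying Lemma~\ref{lem:transcript} with $c=2w$ gives
\begin{equation}\label{eq:sampling}
\E\int|p_{\tilde\pi}(v)-\rho(v-U_vw)|\,dv\le2^mB\sqrt{e^{\alpha^2/s^2}/M}\le\eta .
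\end{equation}
With $c=w$, the same lemma and eq.~\eqref{eq:kernel} give $\int|\rho(v-U_vw)-p^w(v)|\,dv\le\eta$. Adding this to eqs.~\eqref{eq:normalize} and \eqref{eq:sampling} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For fixed centers, let $\mathcal L(\pi)=\E\,\ell(\pi)$, the expectation being over $(x,y)$, the seed and the random structures.

\paragraph{The loss bounds the distortion.}
Let $Z=\sum_ib_i^+$, and let $\bar d\in[0,1]$ be the expected distortion of the choice in the last step of Algorithm~\ref{alg:predict}. Then $\ell(\pi)\ge Z\bar d+(1-Z)^+\ge\bar d$. Hence $L(F_\pi,D)\le\mathcal L(\pi)$.

\paragraph{The loss of the comparator.}
Fix $(x,y)$ and the seed. By Lemma~\ref{lem:transcript}, the $v_i$ are independent with density $R$. Since $R(v)\ge\varphi_s(v-U_vc_l)/M$ for each $l$,
\begin{equation}\label{eq:variance}
\frac1N\int\frac{K(v-U_vc_l)^2}{R(v)}\,dv\le\frac{MB^2}N=\frac{B^2}M\le\eta^2 .
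\end{equation}
Let $\pi$ be a probability vector. The sum $\sum_ib_i$ has mean $\int p_\pi=\int K\ge1-\eta$. Its variance is at most $\eta^2$, by Jensen's inequality and eq.~\eqref{eq:variance}. So the second term of eq.~\eqref{eq:loss} has mean at most $2\eta$. The first term has mean
\[
\int d(y,o(v))\,p_\pi(v)^+\,dv\le\int d(y,o(v))\,p^w(v)\,dv+\norm{p_\pi-p^w}_1 .
\]
We average over $(x,y)$, the seed and the centers, and use Lemma~\ref{lem:comparator}. This gives
\begin{equation}\label{eq:comparator}
\E\,\mathcal L(\pi^*)\le L(Q(w),D)+5\eta .
\end{equation}

\paragraph{Optimization.}
By eq.~\eqref{eq:gradient}, $|\nabla_l|\le A_l:=\sum_i|a_{il}|$. Given the centers, $x$ and the seed, $A_l$ has mean $\norm K_1\le B$, and its variance is at most $B^2/M$ by eq.~\eqref{eq:variance}. Therefore
\[
\E\max_lA_l^2\le2B^2+2\sum_l\mathrm{Var}\,A_l\le4B^2 .
\]
For any vectors $\nabla^{(1)},\dots,\nabla^{(n)}$ and any probability vector $\pi^*$, exponentiated gradient descent satisfies \cite{beck}
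\begin{equation}\label{eq:regret}
\sum_{j=1}^n\nabla^{(j)}\cdot(\pi^{(j)}-\pi^*)\le\frac{\log M}\beta+\frac\beta2\sum_{j=1}^n\norm{\nabla^{(j)}}_\infty^2 .
\end{equation}
Given the centers and the past, the mean of $\nabla^{(j)}$ is a subgradient of $\mathcal L$ at $\pi^{(j)}$. Convexity now yields
\[
\E\,\mathcal L(\bar\pi)\le\E\,\mathcal L(\pi^*)+\sqrt{8B^2(\log M)/n}\le L(Q(w),D)+6\eta .
\]
This holds for every $w$ with $\norm w\le\alpha$, which proves eq.~\eqref{eq:goal}.

We have $J=O(s^2\mb)$ and $\log M=\alpha^2/s^2+O(s^2\mb)$, which gives the bound on $n$. Each training step and each prediction uses $N$ runs and $NMk\,e^{O(J)}$ other operations. This gives the bound on $T$.

\paragraph{Statistical queries.}
For each $l$, the function $(x,y)\mapsto\E[\nabla_l\mid x,y]/B$ takes values in $[-1,1]$. Querying these $M$ functions with tolerance $\eta/B$ gives a subgradient of $\mathcal L$ up to an error $\eta$ in each coordinate. The estimate has entries at most $2B$ in absolute value. So eq.~\eqref{eq:regret} gives the same bound as before, with an additional error $2\eta$. The total excess is $8\eta=\eps$, and $nM$ queries are made.
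\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

We begin with an exact decoder that finds a nearest integer point. It is used again for Theorem~\ref{thm:lwe}.

Let $\kappa,A>0$. Suppose that $x$ determines pairwise orthogonal vectors $u_1,\dots,u_p\in\R^{k-1}$ of norm at most one, and disjoint, finite, nonempty sets $\Lambda_0,\Lambda_1\subset\Z^p$. Let $\H_x=\Lambda_0\times\Lambda_1$, and for $h=(h^0,h^1)$ set
\begin{equation}\label{eq:features}
\Phi(x,y,h)=\Big(\sum_jh^y_ju_j,\ -\frac{\kappa\norm{h^y}^2}{2A}\Big)\in\R^k .
\end{equation}
The exact decoder for these features needs only $p+1$ requests.

\begin{lemma}\label{lem:nearest}
Let $w=(w^\circ,A)$, where $\norm{w^\circ}\le A$ and $w^\circ\cdot u_j=\kappa S_j$ for some $S\in\Z^p$. Let $z=(z^\circ,z_0)$ with $|z_0|\le A/2$, and put $\zeta_j=z^\circ\cdot u_j$. There is a point $\tilde S\in\R^p$ with
\[
\norm{\tilde S-S}_*\le\frac2\kappa\big(\norm\zeta_*+|z_0|\big)\qquad\text{for }*\in\{2,\infty\},
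\]
such that $f_{w+z}(x)$ returns the label $y$ of a point of $\Lambda_0\cup\Lambda_1$ nearest to $\tilde S$ in Euclidean distance.
\end{lemma}

\begin{proof}
Let $\lambda=1+z_0/A\ge1/2$ and $\tilde S=(\kappa S+\zeta)/(\lambda\kappa)$. The score of $(y,h)$ is
\[
h^y\cdot(\kappa S+\zeta)-\tfrac12\lambda\kappa\norm{h^y}^2=\tfrac12\lambda\kappa\big(\norm{\tilde S}^2-\norm{\tilde S-h^y}^2\big).
\]
Moreover $\tilde S-S=(\zeta-z_0\kappa S/A)/(\lambda\kappa)$, and $\norm{\kappa S}_\infty\le\norm{\kappa S}_2\le A$ by Bessel's inequality.
\end{proof}

In what follows, $e_1$ is the first coordinate vector, and equations involving $\Gamma$ are modulo two.

\begin{lemma}\label{lem:code}
For every $p\ge1$ there is a binary matrix $\Gamma$ with $p$ columns and at most $p$ rows such that $\Gamma^\top u$ has at least $p/20$ ones for every $u\ne0$, and every solution of $\Gamma v=e_1$ has at least $p/20$ ones.
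\end{lemma}

\begin{proof}
For $p\le20$, take the single row $(1,0,\dots,0)$. Otherwise take a uniformly random matrix with $\lceil p/2\rceil$ rows. At most $2^{0.29p}$ vectors have fewer than $p/20$ ones. By a union bound, the probability of failure is at most $2^{0.29p}(2^{\lceil p/2\rceil-p}+2^{-\lceil p/2\rceil})\le3\cdot2^{-0.21p}<1$.
\end{proof}

\paragraph{The hard distributions.}
Take $p$ blocks, each made of $b$ groups of $g$ coordinates, and a secret $\sigma\in\{0,1\}^{pbg}$. Let $\mathcal I$ select one uniformly random coordinate from every group. Let $S_j=S_j(\sigma,\mathcal I)$ be the sum of the $b$ selected bits in block $j$. Draw a uniform label $y$, and draw $\chi\in\{0,1\}^p$ uniformly subject to
\[
\Gamma(\chi+S)=y\,e_1 .
\]
This is possible because the rows of $\Gamma$ are linearly independent. With $x=(\mathcal I,\chi)$, this defines $D_\sigma$. Let $D_{\rm null}$ be the distribution under which $\mathcal I$, $\chi$ and $y$ are uniform and independent.

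\begin{lemma}\label{lem:sq}
Let $b\ge160$, $g\ge1000$ and $\tau=2^{-pb/160}$. A learner that makes at most $e^{pbg/4000}$ queries of tolerance at least $\tau$ has expected distortion at least $1/2-2\tau$, for some $\sigma$ and some valid oracle for $D_\sigma$.
\end{lemma}

\begin{proof}
We work in $L^2(D_{\rm null})$. Expanding the constraint in characters gives
\[
\Delta_\sigma:=\frac{dD_\sigma}{dD_{\rm null}}-1=\sum_{u\ne0}(-1)^{(\Gamma^\top u)\cdot(\chi+S(\sigma,\mathcal I))+u_1y}.
\]
For two secrets and a group $G$, let $\rho_G$ be the average of $(-1)^{\sigma_i+\sigma'_i}$ over $i\in G$. Averaging over $\chi$ removes all cross terms, so
\[
\langle\Delta_\sigma,\Delta_{\sigma'}\rangle=\sum_{u\ne0}\ \prod_{j:(\Gamma^\top u)_j=1}\ \prod_{G\text{ in block }j}\rho_G .
\]
There are fewer than $2^p$ terms, and each has at least $pb/20$ factors. Call the pair \emph{close} if at least $pb/40$ groups have $|\rho_G|>1/2$. The inner product is always at most $2^p$. For a pair that is not close it is at most $2^{p-pb/40}\le\tau^2/2$, because $p+1\le pb/80$. By Hoeffding's inequality, for fixed $\sigma$ a uniform $\sigma'$ is close with probability at most
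\[
2^{pb}(2e^{-g/8})^{pb/40}\le e^{pb-pbg/320}\le e^{-pbg/500}.
\]

Fix a query $\psi$. Let $\mathcal A$ be the set of secrets with $\langle\psi,\Delta_\sigma\rangle>\tau$, and suppose it has density $a>0$. Since $\norm\psi_2\le1$,
\[
\tau^2\le\big\lVert\E_{\sigma\in\mathcal A}\Delta_\sigma\big\rVert_2^2\le\tau^2/2+2^pe^{-pbg/500}/a .
\]
Hence $a\le2^{pb/40}e^{-pbg/500}\le e^{-pbg/1000}$. The same applies to $-\psi$. So the mean of $\psi$ under $D_{\rm null}$ is a valid answer for all but a $2e^{-pbg/1000}$ fraction of the secrets.

Let the oracle give this answer whenever it is valid. Fix the learner's randomness, and consider its run on the answers of $D_{\rm null}$. Treat the distortion of the resulting predictor, as a function of $(x,y)$, as one more query. Its mean under $D_{\rm null}$ is $1/2$. There are at most $e^{pbg/2000}$ queries in all. Outside a $2e^{-pbg/2000}$ fraction of the secrets, this is the actual run and the distortion is at least $1/2-\tau$. Averaging over $\sigma$ and the learner's randomness, and using $e^{-pbg/2000}\le\tau$, proves the lemma.
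\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
In both parts, $u_j$ is $b^{-1/2}$ times the indicator of the coordinates selected in block $j$, and $w^\circ=\kappa\sqrt b\,\sigma$. Then the $u_j$ are orthonormal, $w^\circ\cdot u_j=\kappa S_j$, and $\norm{w^\circ}^2\le\kappa^2pb^2g$.

\paragraph{Part (i).}
Choose
\[
p=m-1,\qquad\kappa=600,\qquad A=\alpha/\sqrt2,\qquad b=\lceil1000t/p\rceil,\qquad g=\lfloor A^2/(\kappa^2pb^2)\rfloor .
\]
Since $p\ge m/2$ and $1000\le b\le1001t/p$, we have $pb^2=O(c^2\alpha^2)$. Thus $g\ge1000$ if $c$ is small enough. It follows that $\norm{w^\circ}\le A$, $A\ge\kappa$, and
\[
pbg\ge\frac{A^2}{2\kappa^2b}=\Omega(\alpha^2m/t),\qquad\tau\le e^{-4t}\le e^{-8}.
\]
For small enough $c$, Lemma~\ref{lem:sq} gives the stated lower bound.

It remains to check separability. Use eq.~\eqref{eq:features} with
\[
\Lambda_y=\{h\in\{0,\dots,b\}^p:\Gamma(\chi+h)=y\,e_1\},
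\]
and let $w=(w^\circ,A)$, so that $\norm w\le\alpha$. For a pair in the support of $D_\sigma$ we have $S\in\Lambda_y$. Every $h\in\Lambda_{1-y}$ satisfies $\Gamma(h+S)=e_1$, and hence $\norm{h-S}\ge\sqrt{p/20}$.

Let $\E zz^\top\preceq I$. By Markov's inequality, $\norm\zeta\le15\sqrt p$ and $|z_0|\le15$ hold together with probability at least $1-2/225>0.99$. On this event Lemma~\ref{lem:nearest} gives
\[
\norm{\tilde S-S}\le\sqrt p/10<\tfrac12\sqrt{p/20},
\]
so the decoder returns the label $y$. Note also that $|\Y_x\times\H_x|\le2(b+1)^{2p}$, which is $e^{O(m)}$ when $t=m$.

\paragraph{Part (ii).}
Choose
\[
p=1,\qquad\kappa^2=\pi^2/\log(1/\eps),\qquad b=\lceil1000t\rceil,\qquad g=\lfloor\alpha^2/(\kappa^2b^2)\rfloor .
\]
As before, $g\ge1000$ for small $c$, $\norm{w^\circ}\le\alpha$, $bg=\Omega(\alpha^2\log(1/\eps)/t)$ and $\tau\le e^{-4t}\le\eps^4$. The decoder requests $v=u_1\cdot w'$ and returns the parity of $\chi+\mathrm{round}(v/\kappa)$. Under $Q(w^\circ)$ we have $v/\kappa=S+\zeta/\kappa$ with $\zeta$ standard normal, so it is correct exactly when $\mathrm{round}(\zeta/\kappa)$ is even. The Fourier series of the square wave, whose partial sums are uniformly bounded, gives
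\[
\E(-1)^{\mathrm{round}(\zeta/\kappa)}=\frac4\pi\sum_{i\ge0}\frac{(-1)^i}{2i+1}\,\eps^{(2i+1)^2/2}\ge\frac4\pi\Big(\sqrt\eps-\frac{\eps^{9/2}}3\Big)\ge\sqrt\eps .
\]
Thus $L(Q(w^\circ),D_\sigma)\le1/2-\sqrt\eps/2\le1/2-5\eps$. Eq.~\eqref{eq:goal} would require expected distortion at most $1/2-4\eps$, contradicting Lemma~\ref{lem:sq}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:law}}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $s^2=t/(C\mb)$, and note that $t\le\alpha^2\mb/t$ when $c'\le1$. For the lower bound, use part (i) of Theorem~\ref{thm:sq} if $m\ge\log(1/\eps)$ and part (ii) otherwise. The larger of these two quantities is at least $\mb/2$, so $c'=\min\{1,c/\sqrt2\}$ suffices. This lower bound only needs $t\ge\mb$.

For the last statement, the upper bound is Theorem~\ref{thm:upper} if $\mb\le\alpha^2$ and random search otherwise. If $\mb\le(c'\alpha)^2$, the lower bound follows by taking $t=c'\alpha\sqrt{\mb}$. Otherwise, decrease $m$ and increase $\eps$ (up to $0.01$) until $(c'\alpha)^2/2\le\mb\le(c'\alpha)^2$. This is possible for large $\alpha$, and it only makes the problem easier.
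\end{proof}

\subsection{Proof of Theorem~\ref{thm:lwe}}

\begin{proof}
Let $\kappa=8\sqrt{2\log(200m)}$, $A=\alpha/\sqrt2$, and $\nu=\lfloor c_1\alpha\sqrt m/\log^{5/2}\alpha\rfloor$ for a small constant $c_1$. Let $\ell=\lceil\log_2q\rceil=O(\log\alpha)$. For suitable $c_1$ and $C$,
\begin{equation}\label{eq:lwe}
2\ell\le m\le\alpha^2/\kappa^2,\qquad\nu\ell^2\le\alpha\sqrt m/(4\kappa).
\end{equation}

\paragraph{The data.}
Given a sample $(a,a_0)$, draw a uniform bit $y$, and set $x=(a,x_0)$ with $x_0=a_0+y\lfloor q/2\rfloor$. Let $\mathrm{dec}(u)=0$ if $u$ is within distance less than $q/4$ of a multiple of $q$, and $\mathrm{dec}(u)=1$ otherwise. For LWE samples, $y=\mathrm{dec}(x_0-a\cdot\theta)$. For uniform samples, $y$ is independent of $x$.

\paragraph{The decoder.}
We use $\nu\ell^2$ coordinates $(i,i',l)$, with $1\le i\le\nu$ and $0\le i',l<\ell$. Let $\sigma_{ii'l}$ be bit $i'$ of $\theta_i$, and let $\bar a_{ii'l}$ be bit $l$ of $2^{i'}a_i\bmod q$. Then
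\[
a\cdot\theta\equiv\sum_l2^l\sum_{i,i'}\bar a_{ii'l}\,\sigma_{ii'l}\pmod q .
\]
For each $l$, split the $\nu\ell$ coordinates with that value of $l$ as evenly as possible into $\lfloor(m-1)/\ell\rfloor\ge m/(2\ell)$ blocks. This gives $p\le m-1$ blocks, the largest of size $b\le1+2\nu\ell^2/m$. Let $l(j)$ be the value of $l$ in block $j$. Let $u_j$ be $b^{-1/2}$ times the restriction of $\bar a$ to block $j$, and let $w^\circ=\kappa\sqrt b\,\sigma$. Then $w^\circ\cdot u_j=\kappa S_j$ for integers $0\le S_j\le b$ with $a\cdot\theta\equiv\sum_j2^{l(j)}S_j$. By eq.~\eqref{eq:lwe},
\[
\norm{w^\circ}^2\le\kappa^2\nu\ell^2\big(1+2\nu\ell^2/m\big)\le\alpha^2/4+\alpha^2/8\le A^2 .
\]
Use eq.~\eqref{eq:features} with
\[
\Lambda_y=\Big\{h\in\{0,\dots,q+b\}^p:\ \mathrm{dec}\Big(x_0-\sum_j2^{l(j)}h_j\Big)=y\Big\}.
\]
An element of either set can be found by varying one coordinate with $l(j)=0$. The two sets partition a box, and the score is a sum of functions of the single coordinates of $h^y$. Exact inference therefore maximizes each coordinate separately and applies $\mathrm{dec}$, which takes time $\mathrm{poly}(\alpha)$.

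\paragraph{Separability.}
Let $w=(w^\circ,A)$. The variables $\zeta_1,\dots,\zeta_p,z_0$ are centered Gaussians of variance at most one. With probability at least $0.99$, all are smaller than $\kappa/8$ in absolute value. Since $A\ge\kappa$, Lemma~\ref{lem:nearest} applies and gives $\norm{\tilde S-S}_\infty<1/2$. The nearest integer point is then $S$, which lies in $\Lambda_y$. So LWE samples produce an $\alpha$-separable distribution for every secret.

\paragraph{The distinguisher.}
Train the learner, predict on a fresh pair, and accept if the label is correct. If the learner exceeds its time bound, predict $0$. The acceptance probability is at least $0.6$ for LWE samples and exactly $1/2$ for uniform samples.
\end{proof}

\subsection{Proofs of Claims~\ref{clm:exact}--\ref{clm:perceptron}}

\begin{proof}[Proof of Claim~\ref{clm:exact}]
The answers for a spanning set determine all the scores in eq.~\eqref{eq:decoder}. For a factor graph, the feature vectors of the local configurations span every $\Phi(x,y,h)$.
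\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:adaptive}]
Each score evaluation is one request. A pre-activation is the inner product of $w$ with a vector that holds the inputs of the unit in the positions of its weights. That vector is determined by $x$ and the earlier pre-activations.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:slack}]
Let $h^*$ maximize $\Phi(x,y,h)\cdot w$, and let $(\hat y,\hat h)$ trail $(y,h^*)$ by more than one. It can be chosen at $\lambda w+z$ only if $z\cdot(\Phi(x,\hat y,\hat h)-\Phi(x,y,h^*))>\lambda$. This has probability at most $e^{-\lambda^2/(8\gamma^2)}=\eps/r$. So, except with probability $\eps$, the chosen pair is one of those counted in $L_{\rm slack}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:perceptron}]
Start from zero. After a wrong prediction $\hat y$, add the unit vector $u$ along $\Phi(x,y)-\Phi(x,\hat y)$. The current iterate has nonpositive inner product with $u$, so after $j$ mistakes its norm is at most $\sqrt j$. Let $w$ witness separability. The Gibbs decoder errs whenever $(w+z)\cdot u<0$, which forces $w\cdot u\ge2$. Hence $2j\le\alpha\sqrt j$.
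\end{proof}

\end{document}
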